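\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\goal}{\mathrm{goal}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}

\title{The computability of long-term values\\ in Repeated Games with an informed controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum repeated game with an informed controller, player 1 observes and controls a finite state, while player 2 only receives public signals. The uniform value exists, and Renault and Venel characterized it by a variational formula. We determine how far this value is from being computable. In the first part of the article, we build two finite devices. In one the controller can keep a bit secret only if a given program runs forever, and in the other he can reach a goal while keeping it secret only if the program halts. In the second part, we prove that approximating the value is equivalent to evaluating a finite table of halting questions. In particular the value can be approximated neither from above nor from below, in contrast with Partial Observation MDPs, and this already happens for the value function of one fixed game. We also identify the value functions that occur when the state is an uncontrolled stationary Markov chain: they are exactly the concave, Lipschitz, upper semicomputable functions. Finally, finite automata may be useless to either player, and semialgebraic functions do not suffice in the variational formula.
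\end{abstract}

\section{Introduction}

In the repeated games with lack of information on one side of Aumann and Maschler (1995), the long-term value is the concave envelope of an explicit function. In a finite stochastic game with rational data it is an algebraic number (Bewley and Kohlberg, 1976). In both models it can be computed to any precision. Repeated games with an informed controller combine features of the two: the state moves, but player 1 alone controls it, and he knows both the state and the signals of his opponent. Existence of the uniform value was obtained for particular classes by Rosenberg {\it et al.} (2004) and Renault (2006) (see also Neyman, 2008), and in general by Renault (2012). Renault and Venel (2012) then introduced a distance $d_*$ on laws of beliefs, and used it to write the value as an infinite linear program extending that of Denardo and Fox (1968). Their article closes on the difficulty of computing the value, which is visible even with two states (H\"orner {\it et al.}, 2010; Bressaud and Quas, 2017). We ask whether this linear program, or any other method, can be turned into an algorithm.

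The corresponding question is settled for Partial Observation MDPs (POMDPs), the other application treated by Renault and Venel. Madani {\it et al.} (2003) proved that their long-term value cannot be approximated. Chatterjee {\it et al.} (2022) proved that finite-memory strategies are $\varepsilon$-optimal, so that the value can still be approached from below. For games with public signals, approximation is possible under a Doeblin condition (Chatterjee {\it et al.}, 2026). The negative result for POMDPs rests on the controller's ignorance of the state. It says nothing about an informed controller, who would face an ordinary finite MDP if he had no opponent.

We prove three theorems. The first gives the exact degree of unsolvability of the approximation problem. An $\varepsilon$-approximation of the value can be read in a table from the answers to finitely many halting questions, and conversely every such table is realized by a game (theorem \ref{thm1}). So these games are strictly harder than POMDPs, even when player 2 observes the actions of player 1 and nothing else. The second identifies all value functions when the state is an uncontrolled stationary Markov chain (theorem \ref{thm2}), in the spirit of the description of entropies of subshifts by Hochman and Meyerovitch (2010). The third shows that with control, the value function of a single game may be semicomputable from neither side (theorem \ref{thm3}).

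The closest earlier work is that of Fijalkow {\it et al.} (2020), who showed that one cannot decide whether a labelled MDP can reproduce the law of a labelled Markov chain. Our first device repeats their construction forever and adds a parameter chosen by the controller, and the impossibility of approximating the value from below should be regarded as a consequence of their idea. The encoding of polynomials by matrix products (see Salomaa and Soittola, 1978), and of signed matrices by stochastic ones (Turakainen, 1969), is classic. The second device, which rules out approximation from above, is to our knowledge new. It forces a fully informed controller to carry out an exact linear computation of unbounded length before he can reach a goal.

Section 2 is devoted to the two devices. Section 3 contains the model, the three theorems and their proofs. Section 4 applies them to the variational formula, to speeds of convergence and to finite memory.

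\section{Two devices for hiding a bit}

A {\it device} is a pair of finite MDPs, called types $A$ and $B$, whose transitions emit signals from a common finite set. The controller knows the type and observes states and signals. An observer sees only the signals. We write $\E^A$ and $\E^B$ for expectations under each type. Action sets may depend on the state, which is harmless since actions can be duplicated.

\subsection{Polynomials}

We put $\N=\{0,1,\dots\}$, and call a set {\it enumerable} if an algorithm lists its elements. We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich, 1993).

\begin{thm}\label{dprm}
For every enumerable $W\subset\N^s$ there is a polynomial $P$ with integer coefficients such that $x\in W$ if and only if $P(x,n)=0$ for some tuple $n$ of elements of $\N$.
\end{thm}

Applying this to the halting set and taking $Q=2P(x,\cdot)^2-1$, we can compute from any Turing machine an integer polynomial $Q$ that takes a negative value on $\N^r$ if and only if the machine halts.

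The norm of a polynomial in $r$ variables is the sum of the absolute values of its coefficients. For $a\in\{1,\dots,r\}$, let $S_a$ be the operator that replaces the variable $n_a$ by $n_a+1$. For a word $w$ on $\{1,\dots,r\}$, let $|w|$ be its length, let $n(w)\in\N^r$ count the occurrences of each letter, and let $S_w$ be the product of the corresponding operators. Then
$$(S_wQ)(0)=Q(n(w)).$$
Each device uses polynomials of bounded degree only. On this finite-dimensional space we fix a rational $\gamma>0$ such that every $\gamma S_a$ has norm at most $1/4$.

\subsection{The imitation device}

The data are a finite set $\Xi$, an element $\xi_0\in\Xi$ and rational polynomials $(F_\xi)_{\xi\in\Xi}$. After division by a common constant, we assume that they have norm at most 1.

If $Q$ has norm at most 1, a {\it sample} of $Q$ is the following random polynomial. For each term $c\,m$ of $Q$, with $m$ a monomial, it equals $\mathrm{sign}(c)\,m$ with probability $|c|$. It equals $0$ with the remaining probability. Its expectation is $Q$.

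The actions are 0 and 1. The device runs in successive rounds, each made of three parts.

\begin{enumerate}
\item {\it Opening stage.} The state is a fresh uniform $\xi\in\Xi$, which is kept during the round. The opening signal $i$ is the action for type $A$, and is $\1_{\xi=\xi_0}$ for type $B$. After the action, a sample $\chi$ of $F_\xi$ is drawn.
\item {\it Reading stages.} The signal is uniform on $\{1,\dots,r,\#\}$. If it is a letter $a$, then $\chi$ is replaced by a sample of $\gamma S_a\chi$. If it is $\#$, a bit $\alpha$ is drawn with $\PP(\alpha=1)=(1+\chi(0))/2$, and reading stops.
\item {\it Closing stage.} For type $A$, the closing signal $\beta$ is the action multiplied by $\alpha$. For type $B$ it is a fair bit if $\xi=\xi_0$, and 0 otherwise.
\end{enumerate}

Signals carry the name of the part in which they are emitted. The states follow a finite Markov chain on which actions have no influence, and the mean length of a round is $r+3$. The word $w$ is read with probability $\PP(w)=(r+1)^{-|w|-1}$. Given the history up to and including the opening action,
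\begin{equation}\label{eq1}
\PP(\alpha=1\mid w)=\frac{1+\gamma^{|w|}F_\xi(n(w))}{2}.
\end{equation}

\begin{pro}\label{pro1}
1) Let $\zeta\in\Delta(\Xi)$ satisfy $\sum_\xi\zeta(\xi)F_\xi(n)\geq0$ for all $n\in\N^r$. Then type $A$ has a strategy, independent across rounds, which opens with 1 with probability $\zeta(\xi)$ and gives the signals the same law as under type $B$.

2) For each $n\in\N^r$ there is a bounded function $h$ of the signals of a round such that, for all strategies and conditionally on the previous rounds,
$$\E^B[h]=0\quad\mbox{and}\quad\E^A[h+iF_\xi(n)]\geq0.$$
\end{pro}

\noindent{\bf Proof:} 1) The opening signal is 1 with probability $1/|\Xi|$, and given this event $\xi$ has law $\zeta$. By (\ref{eq1}), the probability $\pi_w$ that $\alpha=1$, given this event and $w$, is at least $1/2$. Let type $A$ close with 1 with probability $1/(2\pi_w)$ if he opened with 1, and close with 0 otherwise. The signals of the round then have the same law for both types.

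2) Choose $w^*$ with $n(w^*)=n$ and put
$$h=\frac{i\,\1_{w=w^*}\,(1-2\beta)}{\gamma^{|w^*|}\,\PP(w^*)}.$$
For type $B$, $\beta$ is a fair bit when $i=1$. For type $A$ we have $\beta\leq\alpha$, and (\ref{eq1}) gives the inequality. \hfill$\Box$

\subsection{The debt device}

The data are a finite set $U$ of {\it claims}, a vector $F=(F_u)_{u\in U}$ of rational polynomials, and a rational $\eta\in(0,1)$.

Let $V$ be the space of pairs $(z,Q)$, where $z\in\R^U$ and $Q$ is a $U$-indexed vector of polynomials of degree at most that of $F$. Its basis is made of the unit vectors $e_u$ of $\R^U$ and of the monomials in each coordinate, and we use the corresponding norm $\|.\|_1$. Put $f=(0,F)$ and
$$M_0(z,Q)=\tfrac14\,(z+Q(0),0),\qquad M_a(z,Q)=(0,\gamma S_aQ)\quad(1\leq a\leq r).$$
These operators have norm at most $1/4$, and $M_aM_0=0$ for $a\geq1$. If $w$ is a word on $\{1,\dots,r\}$ and $N\geq1$, then
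\begin{equation}\label{eq2}
M_0^NM_wf=4^{-N}\gamma^{|w|}\,(F(n(w)),0).
\end{equation}
Hence, for any word $w$ on $\{0,\dots,r\}$, the $\R^U$-component of $M_wf$ is a nonnegative multiple of some $F(n)$.

Let $E$ be the set of basis vectors of $V$ and their opposites. For $x\in\R_+^E$ we write $|x|=\sum_ex(e)$ and $\bar x=\sum_ex(e)e\in V$. Define the following cones in $\R_+^E\times\R_+^E$:
\begin{align*}
C_a&=\{(x,x'):\ \bar x=M_a\bar x',\ |x'|\leq8|x|\}\qquad(0\leq a\leq r),\\
C_\#&=\{(x,0):\ \bar x\in\R_+f\}.
\end{align*}
They are rational and polyhedral. So each has a computable finite set of rational generators, which we normalize by $|x|+|x'|=1$.

A state of the device contains a {\it position} in $\{\circ,0,\dots,r,\#,\goal\}$. Type $A$ may in addition hold a {\it debt} $e\in E$. Play starts at $\circ$ without debt, and the goal is absorbing. The signal is the new position, except for special signals $\old(e)$ and $\new(e)$, $e\in E$, after which the position is $\circ$ and there is no debt. The actions are the following.

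\begin{itemize}
\item {\it Walk} (type $B$, or type $A$ without debt). From $\circ,0,\dots,r$, move to a chosen position in $\{0,\dots,r,\#\}$. From $\#$, move to $\circ$.
\item {\it Finish} (type $B$ at $\circ$). Move to the goal.
\item {\it Emit} (type $B$ at $a\in\{0,\dots,r,\#\}$). Choose a generator $(x,x')$ of $C_a$. The signal is $\old(e)$ with probability $x(e)$ and $\new(e)$ with probability $x'(e)$.
\item {\it Claim} (type $A$ at $\circ$). Choose $u\in U$. With probability $\eta$, move to the goal, where $u$ is stored in the state. Otherwise move to position 0 with debt $-e_u$.
\item {\it Borrow} (type $A$ without debt at $0,\dots,r$). Choose $e\in E$ and $a'\in\{0,\dots,r,\#\}$. With probability $1/2$ the signal is $\new(e)$. Otherwise move to $a'$ with debt $e$.
\item {\it Repay} (the only action of type $A$ with debt $e$). The signal is $\old(e)$.
\end{itemize}

\begin{pro}\label{pro2}
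1) Suppose that $-F(n)$ is a positive multiple of $z\in\Delta(U)$ for some $n$. Then the two types have strategies, depending only on the signals and the current state, which give the signals the same law and reach the goal almost surely. The stored claim has law $z$ and is independent of the signals.

2) Let $0<\delta\leq1/48$ and $\ell\in[-\delta,\delta]^U$ satisfy $\langle\ell,F(n)\rangle\geq0$ for all $n$. Assume that the numbers
$$G_u=1+\frac{1-\eta}{\eta}\,(\ell_u-24\delta^2)$$
are nonnegative. Then there is a positive function $Z$ of the signals emitted until the goal is reached such that, for all strategies,
$$\E^B[Z\,\1_{\goal}]\leq1\quad\mbox{and}\quad\E^A[G_uZ^{-1}\1_{\goal}]\leq1.$$
Here $\1_{\goal}$ indicates that the goal is reached, and $u$ is the stored claim.
\end{pro}

The idea is the following. A failed claim leaves a debt, and type $B$ can imitate its repayment only if new debts, related to the old ones by $M_a$, are taken at the same time. The net debt then grows by a factor at least 4 at each step, while the volume of special signals grows by a factor at most 8. Since $8>4$, the volume can be made large enough to carry any finite computation. Since $8<4^2$, the net debt never disappears in the statistical noise of this volume.

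The proof is given in the next subsection. We will mostly use the case of a single claim.

\begin{cor}\label{cor1}
Let $Q$ be a rational polynomial and $\varepsilon\in(0,1)$ be rational. Take $|U|=1$, $F=Q$ and $\eta=\varepsilon^2/96$. If $Q$ takes a negative value on $\N^r$, both types can reach the goal almost surely with the same law of signals. Otherwise there is a rule for guessing the type at the goal such that, for each type and each strategy, the probability of reaching the goal and being wrongly guessed is at most $\varepsilon$.
\end{cor}

\noindent{\bf Proof:} The first case is part 1). In the second case apply part 2) with $\ell=\delta=1/48$, so that $G=1+(1-\eta)/\varepsilon^2\geq1/\varepsilon^2$. Guess $A$ if and only if $Z\geq1/\varepsilon$, and use Markov's inequality for $Z$ and for $G/Z$. \hfill$\Box$

\subsection{Proof of proposition \ref{pro2}}

A {\it trial} begins at each visit to $\circ$, and ends at the next visit or at the goal. Its stages are numbered $j=0,1,\dots$, and $a_j$ is the position at stage $j\geq1$.

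\medskip
\noindent{\bf Part 1).} Choose a word $w$ on $\{1,\dots,r\}$ with $n(w)=n$, and let $a_1\dots a_m$ consist of $N\geq1$ zeros followed by $w$. By (\ref{eq2}) there is $c>0$, independent of $N$, such that the vectors
$$z_j=4^Nc\,M_{a_{j+1}}\cdots M_{a_m}f\qquad(0\leq j\leq m)$$
satisfy $z_j=-4^j(z,0)$ for $j<N$. For $j\geq N$ we have $\|z_j\|_1\leq4^Nc\|f\|_1$. We take $N$ with $2^N\geq c\|f\|_1$, so that $\|z_j\|_1\leq8^j$ for all $j$.

Adding equal weights on two opposite elements of $E$ increases $|x|$ without changing $\bar x$. So there are $x_j\in\R_+^E$ with $\bar x_j=z_j$ and $|x_j|=8^j$. Then $x_0$ puts weight $z(u)$ on $-e_u$, and
$$(x_{j-1},x_j)\in C_{a_j}\qquad(1\leq j\leq m+1),$$
where we set $a_{m+1}=\#$ and $x_{m+1}=0$.

Fix $\rho>0$ with $\rho/(1-\eta)+2\rho\sum_{j=0}^m8^j\leq1$. In every trial both types walk along $a_1,\dots,a_{m+1},\circ$, with the following exceptions. All probabilities are computed from the beginning of the trial, and the choice of $\rho$ makes them feasible.

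Type $A$ claims $u$ at stage 0 with probability $\rho z(u)/(1-\eta)$. At stage $j\in\{1,\dots,m\}$ he borrows $(e,a_{j+1})$ with probability $2\rho x_j(e)$. His trial thus ends at the goal with probability $\rho\eta/(1-\eta)$. It ends at stage $j\geq1$ with $\old(e)$ with probability $\rho x_{j-1}(e)$, and with $\new(e)$ with probability $\rho x_j(e)$.

Type $B$ finishes at stage 0 with probability $\rho\eta/(1-\eta)$. He writes $\rho(x_{j-1},x_j)$ as a nonnegative combination of generators of $C_{a_j}$, and emits each generator at stage $j$ with probability equal to its coefficient.

The signals of a trial have the same law for both types. Trials are independent, and each reaches the goal with the same positive probability. Finally, the success of a claim does not depend on $u$, so the stored claim has law $z$ given the signals.

\medskip
\noindent{\bf Part 2).} Define the linear form $\ell_0(z,Q)=\langle\ell,z\rangle$ on $V$. In the current trial, as long as $\#$ has not been visited, put
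$$\ell_j=\ell_0M_{a_1}\cdots M_{a_j},\qquad c_j=24\delta^2\,16^{-j},\qquad b_j(e)=\ell_j(e)+c_j.$$
We have $|\ell_j(e)|\leq\delta4^{-j}$ and $24\delta\leq1/2$. Hence
\begin{equation}\label{eq3}
|b_j(e)|\leq\tfrac32\delta4^{-j}\leq\tfrac12\quad\mbox{and}\quad2b_j(e)^2\leq c_j/4.
\end{equation}
Moreover $\ell_j(f)\geq0$, by the assumption on $\ell$ and the sentence following (\ref{eq2}).

We define a process $(Z_t)$ starting from 1. When the signal at stage $j$ of a trial is $\old(e)$, it is divided by $1+b_{j-1}(e)$. When the signal is $\new(e)$, it is divided by $1-b_j(e)$. Other signals leave it unchanged. Let $Z$ be its value at the goal.

We first show that $(Z_t)$ is a supermartingale for type $B$. It only moves when he emits a generator $(x,x')$ of $C_{a_j}$. Suppose that $a_j\neq\#$. Using (\ref{eq3}) and the inequality $1/(1+b)\leq1-b+2b^2$ for $|b|\leq1/2$, the expected factor is at most
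$$1-\ell_{j-1}(\bar x)+\ell_j(\bar x')-\tfrac34c_{j-1}|x|+\tfrac54c_j|x'|.$$
The two linear forms cancel because $\bar x=M_{a_j}\bar x'$. Also $c_j|x'|\leq c_{j-1}|x|/2$, because $|x'|\leq8|x|$. So the expected factor is at most 1. If $a_j=\#$, the terms in $x'$ are absent and $\ell_{j-1}(\bar x)\geq0$, which gives the same conclusion.

For type $A$, define $W_t$ as follows. It equals $G_u/Z_t$ at the goal, $(1+b_{j-1}(e))/Z_t$ when he holds the debt $e$ at stage $j$ of a trial, and $1/Z_t$ otherwise. Walking and repaying leave $W_t$ unchanged. Borrowing $e$ at stage $j$ multiplies it in expectation by
$$\tfrac12(1-b_j(e))+\tfrac12(1+b_j(e))=1.$$
Claiming $u$ multiplies it in expectation by
$$\eta G_u+(1-\eta)(1-\ell_u+24\delta^2)=1.$$
So $(W_t)$ is a nonnegative martingale starting from 1. Both inequalities now follow from Fatou's lemma. \hfill$\Box$

\section{Long-term values for games with an informed controller}

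\subsection{Model and results}

A game $\Gamma=(K,I,J,D,q,g)$ has finite sets of states $K$, actions $I$ and $J$, and signals $D$, a transition $q:K\times I\to\Delta(K\times D)$ and a payoff $g:K\times I\times J\to\R$. The first state is drawn from $p\in X=\Delta(K)$. At stage $t$ the players choose $i_t$ and $j_t$, player 1 receives $g(k_t,i_t,j_t)$, and $(k_{t+1},d_t)$ is drawn from $q(k_t,i_t)$. Player 1 observes states and signals, and player 2 observes signals. The game is {\it rational} if $q$, $g$ and, when it is specified, $p$ are rational.

We write $v_n(p)$ for the value of the game with the average payoff of the first $n$ stages. For rational data it is the value of an explicit finite matrix game, so it can be computed. It is concave and Lipschitz in $p$, with a constant independent of $n$.

We use the following theorem of Renault (2012), which Renault and Venel (2012) extended to general evaluations. The functions $v_n$ converge uniformly to a function $v^*$, and for each $\varepsilon>0$ each player has a strategy guaranteeing $v^*(p)$ up to $\varepsilon$ in all long enough games. These authors also allow player 1 to receive extra signals on the actions of player 2. They show that the values depend only on the data above, so nothing is lost by omitting such signals.

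Our main result is the following.

\begin{thm}\label{thm1}
1) Given a rational game with payoffs in $[0,1]$ and a rational $\varepsilon>0$, one can compute Turing machines ${\cal M}_1,\dots,{\cal M}_m$ and a table $T$, assigning a rational number to each subset of $\{1,\dots,m\}$, such that
$$|v^*(p)-T(H^*)|\leq\varepsilon,\quad\mbox{where }H^*=\{s:{\cal M}_s\mbox{ halts}\}.$$
The number $m$ depends only on $|K|$ and $\varepsilon$.

2) Conversely, given machines ${\cal M}_1,\dots,{\cal M}_m$, a rational table $T$ with values in $[0,1/2]$ and a rational $\varepsilon\in(0,1)$, one can compute a rational game with payoffs in $[0,1]$ such that
$$T(H^*)\leq v^*(p)\leq\max\{T(H^*),\varepsilon\}.$$
The game can be chosen so that the signal is the action of player 1.
\end{thm}

In the language of computability theory, approximating the value is complete for the problems that are truth-table reducible to the halting problem. Taking $m=1$ and the two tables with values 0 and $1/2$, we obtain:

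\begin{cor}\label{cor2}
Fix $\varepsilon\in(0,1/2)$ and consider rational games with payoffs in $[0,1]$. No algorithm halts on all games of value $1/2$ and on no game of value at most $\varepsilon$. No algorithm halts on all games of value at most $\varepsilon$ and on no game of value $1/2$.
\end{cor}

For POMDPs an algorithm of the first kind exists (Chatterjee {\it et al.}, 2022).

We now turn from families of games to single games.

\begin{defi}
A real $x$ is {\rm upper semicomputable} if the set of rationals $c>x$ is enumerable. A Lipschitz function $f$ on a simplex is {\rm upper semicomputable} if the set of rational pairs $(p,c)$ with $f(p)<c$ is enumerable. {\rm Lower semicomputability} is defined by reversing the inequalities.
\end{defi}

We say that $\Gamma$ is a {\it Markov chain game with signals} if the marginal of $q(k,i)$ on $K$ does not depend on $i$.

\begin{thm}\label{thm2}
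Let $L$ be finite and $f:\Delta(L)\to\R$. The following are equivalent.

a) $f$ is concave, Lipschitz and upper semicomputable.

b) There are a rational Markov chain game with signals, and rational invariant laws $(\pi_l)_{l\in L}$ of its chain, such that $v^*(\sum_lp_l\pi_l)=f(p)$ for all $p\in\Delta(L)$.

\noindent In particular, the values of these games at rational invariant laws are exactly the upper semicomputable reals.
\end{thm}

For instance, $1-\sum2^{-s}$, where $s\geq1$ ranges over the indices of halting machines, is the value of a finite game with rational data. The characterization does not extend to controlled transitions.

\begin{thm}\label{thm3}
There is a rational game with an informed controller whose value function $v^*$ is neither upper nor lower semicomputable.
\end{thm}

\begin{rem}\rm
Two questions are left open. We do not identify the exact set of real numbers that are values when player 1 controls the state. And our examples use either control or imperfect monitoring, so they do not cover the model of Renault (2006), which has neither.
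\end{rem}

\subsection{Proof of theorem \ref{thm1}}

\noindent{\bf Part 1).} We use the distance of Renault and Venel (2012, section 2) on $\Delta(X)$. It is defined by $d_*(\mu,\nu)=\sup_f|\mu(f)-\nu(f)|$, where $f$ ranges over the functions $p\mapsto\mathrm{Val}(\sum_kp_kG^k)$ given by finite matrices $G^k$ with entries in $[-1,1]$. They prove three facts about it.
\begin{itemize}
\item It is at most the Kantorovich--Rubinstein distance, and it metrizes the weak-* topology.
\item For laws with finite support, it is the value of an explicit finite linear program.
\item The map sending a law on $K\times S$, with $S$ finite, to the law of the posterior on $K$ is 1-Lipschitz from $\|.\|_1$ to $d_*$.
\end{itemize}
Each $v_n$ is one of the test functions $f$. So the function
$$\Phi(\mu)=\inf_{n\geq1}\mu(v_n)$$
is 1-Lipschitz for $d_*$.

For a strategy $\sigma$ of player 1 and $t\geq0$, let $\mu_t(\sigma)$ be the law of the posterior on $k_{t+1}$ given $d_1,\dots,d_t$. Let ${\cal R}$ be the convex hull of all these laws.

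\begin{lem}\label{lem1}
$v^*(p)=\sup_{\mu\in{\cal R}}\Phi(\mu)$.
\end{lem}

\noindent{\bf Proof:} Player 1 can follow $\sigma$ for $t$ stages, and then play optimally in the $n$-stage game at the current posterior. So $(t+n)v_{t+n}(p)\geq n\,\mu_t(\sigma)(v_n)$. Letting $n\to\infty$ and taking convex combinations, we get $v^*(p)\geq\mu(v^*)\geq\Phi(\mu)$ for all $\mu\in{\cal R}$.

Conversely, let $\sigma$ be optimal in the $N$-stage game, and continue it arbitrarily. Let $g_s$ be its expected payoff at stage $s$ against a stage-by-stage best reply. Since player 2 influences nothing but the current payoff, we have
$$\sum_{s\leq N}g_s=Nv_N(p)\quad\mbox{and}\quad\sum_{s=t+1}^{t+n}g_s\leq n\,\mu_t(\sigma)(v_n).$$
Hence $\mu^N=\frac1N\sum_{t<N}\mu_t(\sigma)\in{\cal R}$ satisfies $\mu^N(v_n)\geq v_N(p)-n/N$. Any limit point $\mu$ of $(\mu^N)$ then satisfies $\Phi(\mu)\geq v^*(p)$, and we conclude by continuity of $\Phi$. \hfill$\Box$

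\medskip
Fix a finite set ${\cal N}$ of rational laws with finite rational supports that is $\varepsilon$-dense in $\Delta(X)$. An explicit grid, depending only on $|K|$ and $\varepsilon$, will do. For $\nu\in{\cal N}$ and $c\in\varepsilon\N\cap[0,1+\varepsilon]$, consider the statements:

(i) $\Phi(\nu)<c$;

(ii) $d_*(\nu,\mu)<2\varepsilon$ for some $\mu\in{\cal R}$.

\noindent Each says that an explicit search halts. For (i), search over $n$. For (ii), search over rational combinations of laws $\mu_t(\sigma)$ with $\sigma$ rational; these are dense in ${\cal R}$ by the third fact above. These searches are our machines.

From the answers, compute for each $\nu$ the least $c=c(\nu)$ satisfying (i), and output the largest $c(\nu)$ among the $\nu$ satisfying (ii). For inconsistent answers, output 0. We have $\Phi(\nu)<c(\nu)\leq\Phi(\nu)+\varepsilon$. By lemma \ref{lem1}, the output is within $3\varepsilon$ of $v^*(p)$, and it remains to replace $\varepsilon$ by $\varepsilon/3$.

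\medskip
\noindent{\bf Part 2).} For each $H\subset\{1,\dots,m\}$, compute polynomials $Q_H$ and $Q'_H$ such that $Q_H$ takes a negative value if and only if all machines in $H$ halt, and $Q'_H$ takes a negative value if and only if some machine outside $H$ halts.

The game is the following. The type is $A$ or $B$ with equal probabilities. Player 1 publicly chooses $H$, and then plays the debt device of corollary \ref{cor1} for $Q_H$ and $\varepsilon$. At the goal he enters forever the imitation device with $|\Xi|=1$ and polynomial $Q'_H$. Player 2 guesses the type at each stage. The payoff is $2T(H)$ if the goal has been reached and the guess is wrong, and 0 otherwise.

Let player 1 choose $H^*$. By corollary \ref{cor1} and proposition \ref{pro1}, he can reach the goal almost surely and keep the signals independent of the type forever. Each guess is then wrong with probability $1/2$ given the signals, so $v^*(p)\geq T(H^*)$.

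The reply of player 2 depends on $H$.

If $H=H^*$, he tosses a fair coin, and each type gets at most $T(H^*)$.

If some machine in $H$ does not halt, he repeats forever the guess of corollary \ref{cor1}, and each type gets at most $\varepsilon$.

In the remaining case the polynomial of the imitation device takes a value $-c<0$. Let $h$ be the corresponding function of proposition \ref{pro1}, and put $h'=h+c(1-i)$. Conditionally on the previous rounds, $\E^B[h']=0$ and $\E^A[h']\geq c$. After $N$ complete rounds, player 2 guesses $A$ if and only if the sum of the values of $h'$ is at least $cN/2$. By Azuma's inequality his probability of error decreases exponentially in $N$, uniformly over the strategies of player 1. The length of the next round is independent of the past and has finite mean. So the expected total number of wrong guesses is bounded, and the average payoff tends to 0.

This proves the two inequalities.

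It remains to make the signal equal to the action. Identify $I$ with a cyclic group. In the new game, the state consists of $k$, the last signal $d$ of the old game and a fresh uniform key $\kappa\in I$, and there is one more absorbing state with payoff 0. Player 1 publicly plays a pair $(d',i')$. If $d'\neq d$, play moves to the absorbing state. Otherwise the old transition is applied with action $i'-\kappa$, and its signal is only stored in the state.

By reporting $d$ truthfully and adding the key to his action, player 1 can follow any old strategy. Player 2 then sees the old signals one stage late, together with independent noise. So the value is at least the old one.

Conversely, let player 2 apply his old strategy to the reports, one stage late. Until the first false report the play is a play of the old game, and afterwards the payoff is minimal. The payoff does not depend on $i$, and the function $g(k_t,\cdot)$ changes at most once along a play. So the delay costs a bounded total amount, and the value is unchanged. \hfill$\Box$

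\subsection{Proof of theorem \ref{thm2}}

Assume b), and put $\pi=\sum_lp_l\pi_l$. Let player 2 restart every $n$ stages an optimal strategy of the $n$-stage game at $\pi$, ignoring earlier signals. The first state of each block has law $\pi$ whatever player 1 does, so each block yields at most $v_n(\pi)$. Hence $f(p)=\inf_nv_n(\pi)$, and a) follows.

Assume now a).

\medskip
\noindent{\bf Step 1: encoding $f$.} For an integer $R\geq1$, let $Y$ be the set of rational $y\in[-R,R]^L$ such that $\langle p,y\rangle>f(p)$ for all $p\in\Delta(L)$. Since $f$ is concave and Lipschitz, we can fix $R\geq\|f\|_\infty$ such that
$$f(p)=\inf_{y\in Y}\langle p,y\rangle\quad\mbox{for all }p.$$
The set $Y$ is enumerable. Indeed, by the Lipschitz property there is an integer $C$ such that $y\in Y$ if and only if, for some $N$, we have $f(p)<\langle p,y\rangle-C/N$ at all $p$ with denominator $N$.

Write rational vectors as $y_\lambda=a_\lambda/(b+1)-R$, with $a\in\N^L$ and $b\in\N$. By theorem \ref{dprm} there is an integer polynomial $P(a,b,n)$ that has a zero in $n$ if and only if $y\in Y$. For $\xi=(\lambda,s)\in\Xi=L\times\{-R,R\}$, put
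$$F_\xi(a,b,n)=a_\lambda-(b+1)(R+s)+2R(b+1)P(a,b,n)^2.$$
Where $P\neq0$, all the $F_\xi$ are nonnegative. Where $P=0$, the vector $(F_\xi)_\xi$ is a positive multiple of $(y_\lambda-s)_{(\lambda,s)}$ with $y\in Y$, and every $y\in Y$ occurs in this way.

\medskip
\noindent{\bf Step 2: the game.} A state consists of a fixed type, a fixed label $l\in L$ and a state of the imitation device for $(F_\xi)$. Under $\pi_l$ the label is $l$, the type is uniform, and the device is independently in its unique invariant law, which is rational.

Put $\bar\varphi=2R|\Xi|$. Player 2 chooses $(y,\varphi)\in\{-R,R\}^L\times\{0,\bar\varphi\}$. The payoff is 0 except at opening stages, where it equals $2(r+3)$ times
$$y_l+|\Xi|\,i\,(s-y_\lambda)-\varphi\quad\mbox{for type }A,\qquad\qquad\varphi\quad\mbox{for type }B.$$
It is affine in $(y,\varphi)$, so a mixed action amounts to a point of $[-R,R]^L\times[0,\bar\varphi]$.

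The number of rounds in $n$ stages is $n/(r+3)+o(n)$ in $L^1$, and does not depend on the strategies. So, uniformly in the strategies, the long-run average payoff is the sum over the two types of the average per round of the displayed quantities.

\medskip
\noindent{\bf Step 3: player 1 guarantees $f(p)$.} Choose $\zeta\in\Delta(\Xi)$ under which $\lambda$ has law $p$ and $s$ has mean $f(p)$. By step 1 it satisfies the assumption of proposition \ref{pro1}. Let type $A$ use the corresponding strategy, whatever his label. Play may start inside a round. He then draws the missing beginning of this round from its stationary conditional law given the initial state.

The signals are now independent of the type and of the label. At an opening stage where player 2 uses $(y,\varphi)$, the sum over the two types has conditional expectation
$$\langle p,y\rangle+\big(f(p)-\langle p,y\rangle\big)-\varphi+\varphi=f(p).$$

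\noindent{\bf Step 4: player 2 guarantees $\langle p,y\rangle$ for each $y\in Y$.} He always uses this $y$. Write $x=|\Xi|\,i\,(s-y_\lambda)$, so that $x\leq\bar\varphi$. By step 1 and proposition \ref{pro1}, after rescaling, there is a bounded function $h$ of the signals of a round with $\E^B[h]=0$ and $\E^A[x-h]\leq0$ conditionally on the previous rounds.

Group the rounds following the first closing signal into blocks of $N$ rounds. Let $x_k$ and $h_k$ be the averages of $x$ and $h$ over block $k$. During block $k+1$, player 2 uses
$$\varphi_{k+1}=\min\{\bar\varphi,\max\{0,h_k\}\}.$$
By orthogonality of martingale increments, there is a constant $C'$ such that, for all strategies,
$$\E^B|h_k|\leq C'/\sqrt N\quad\mbox{and}\quad\E^A(x_k-h_k)^+\leq C'/\sqrt N.$$
We have $\varphi_{k+1}\leq|h_k|$, and $x_k-\varphi_{k+1}\leq(x_k-h_k)^+$ because $x_k\leq\bar\varphi$. Summing over blocks, the long-run payoff is at most $\langle p,y\rangle+2C'/\sqrt N$. We let $N\to\infty$ and take the infimum over $Y$. \hfill$\Box$

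\subsection{Proof of theorem \ref{thm3}}

Fix a real $\omega\in(0,1)$ that is lower but not upper semicomputable. By theorem \ref{thm2}, $1-\omega$ is the value of a rational game, whose value function is thus not lower semicomputable. It suffices to build a second game whose value function is not upper semicomputable, and to take the disjoint union of the two.

By theorem \ref{dprm} there is an integer polynomial $P(a,b,n)$ that has a zero in $n$ if and only if $a<\omega(a+b)$. Consider the debt device with $U=\{1,2\}$, $\eta=1/2$ and
$$F(a,b,n)=\big(-a+aP(a,b,n)^2,\ -b\big).$$
The type is uniform, and the state also contains a fixed independent bit $l$ of mean $z$. Call this initial law $p_z$. Player 2 chooses a guess and a bit $j$, and the payoff is
$$\1_{\{\text{at the goal, wrong guess}\}}+j\,\1_{\{\text{type }A\}}\big(\1_{\{\text{at the goal, }u=1\}}-l\big).$$

Let $z<\omega$ be rational. Then some $-F(a,b,n)$ is a positive multiple of $(z,1-z)$. Under the strategies of proposition \ref{pro2}, once the goal is reached, the first term has conditional mean $1/2$ given the signals and the second has conditional mean 0. So $v^*(p_z)\geq1/2$.

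Let now $z>\omega$. For $0<\delta\leq1/48$, the vector $\ell=\delta(1-\omega,-\omega)$ satisfies $\langle\ell,F\rangle\geq0$ everywhere. Proposition \ref{pro2} gives a function $Z$, with
$$G_u=1+\delta(\1_{u=1}-\omega)-24\delta^2.$$
Player 2 plays $j=1$ with probability $\delta/4$, and at the goal he guesses $A$ with probability $\theta=\min\{1,(1+Z)/4\}$. The expected stage payoff of type $B$ is at most $\E^B[(1+Z)\1_{\goal}]/4\leq1/2$.

For type $A$, we claim that
$$1-\theta+\tfrac12\big(\sqrt{G_u}-1\big)\leq\tfrac14\big(1+G_u/Z\big).$$
For $Z\leq3$ this is the inequality $2\sqrt{G_u}\leq Z+G_u/Z$, and for $Z>3$ the left-hand side is at most $1/4$. Next, $\sqrt{1+x}\geq1+x/2-x^2/2$ and $|G_u-1|\leq3\delta/2$ give
$$\tfrac12\big(\sqrt{G_u}-1\big)\geq\tfrac\delta4(\1_{u=1}-\omega)-7\delta^2.$$
So, at the goal, the mean payoff of type $A$ against the mixed action of player 2 is at most
$$\tfrac14\big(1+G_u/Z\big)+7\delta^2-\tfrac\delta4(l-\omega).$$
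Before the goal it equals $-\delta l/4$, and the same bound holds without the term $G_u/Z$. His expected stage payoff is therefore at most $1/2+7\delta^2-\delta(z-\omega)/4$. Taking $\delta$ small gives $v^*(p_z)<1/2$.

Thus, for rational $z\in[0,1]$, we have $v^*(p_z)<1/2$ if and only if $z>\omega$. This set of rationals is not enumerable. \hfill$\Box$

\section{Applications to approximation and strategies}

\subsection{The variational formula and the speed of convergence}

For $p\in X$ and $a\in\Delta(I)^K$, let $\hat q(p,a)$ be the law of the next belief of player 2. A continuous function $w:X\to[0,1]$, extended linearly to $\Delta(X)$, is {\it excessive} if $w(p)\geq w(\hat q(p,a))$ for all $p$ and $a$. For payoffs in $[0,1]$, Renault and Venel prove that $v^*$ is the infimum of the excessive functions such that $w(\mu)\geq y$ for every invariant couple $(\mu,y)$. Such a couple consists of a law of beliefs that player 1 can maintain and of the payoff he guarantees while doing so, up to closure. We call these functions {\it admissible}.

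One could hope to approach $v^*$ with piecewise linear or polynomial admissible functions. One could also hope to do so with {\it automata} for player 2, that is, with finite deterministic automata that read the signals and play a mixed action in each of their states. Both approaches can fail completely.

\begin{pro}\label{pro3}
For each $\varepsilon>0$ there is a rational game with payoffs in $[0,1]$ and $v^*(p)\leq\varepsilon$, in which every semialgebraic admissible function satisfies $w(p)\geq1/2$, and player 1 can obtain at least $1/2$ in the long run against every automaton.
\end{pro}

\noindent{\bf Proof:} We may assume that $\varepsilon<1$ is rational. For an integer polynomial $Q$, let $\Gamma_Q$ be the debt device of corollary \ref{cor1}, with a uniform type and payoff 1 for a wrong guess at the goal. Let $p'$ be the uniform law on the two goal states. Then $(\delta_{p'},1/2)$ is an invariant couple, so admissible functions satisfy $w(p')\geq1/2$.

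Let ${\cal C}$ be the set of $Q$ such that one of the following holds.

(i) Some semialgebraic excessive $w$ has $w(p')\geq1/2$ and $w(p)<1/2$.

(ii) Some automaton holds player 1 strictly below $1/2$.

\noindent The set ${\cal C}$ is enumerable. For each format of a semialgebraic function, (i) is a first-order sentence over the reals, which is decidable by Tarski's theorem. Against an automaton, player 1 faces a finite MDP. Its value is continuous in the mixed actions of the automaton, and computable when they are rational.

If $Q$ takes a negative value, player 1 can drive the belief to $p'$ almost surely. This excludes (ii). It also excludes (i), because an excessive function of the belief is a supermartingale.

So ${\cal C}$ is contained in the set of polynomials that are nonnegative on $\N^r$. The latter set is not enumerable, so some nonnegative $Q$ lies outside ${\cal C}$. By corollary \ref{cor1}, $\Gamma_Q$ has value at most $\varepsilon$. \hfill$\Box$

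\medskip
In the model of Aumann and Maschler, $v_n$ converges at a polynomial rate. Nothing of this kind survives when the state follows a Markov chain.

\begin{pro}
There is a rational Markov chain game with signals for which no computable sequence of rationals $\varepsilon_n\to0$ satisfies $|v_n(p)-v^*(p)|\leq\varepsilon_n$ for all large $n$.
\end{pro}

\noindent{\bf Proof:} Such a sequence would make $v^*(p)$ computable. By theorem \ref{thm2} we can choose a game in which it is not. \hfill$\Box$

\subsection{Memory of the informed player}

A strategy of player 1 has {\it finite memory} if his action and his next memory state are drawn, from finite sets, as random functions of his current memory state and his current observations. Such strategies are $\varepsilon$-optimal in POMDPs and in the model of Aumann and Maschler.

\begin{pro}
There is a rational Markov chain game with signals, with payoffs in $[0,1]$ and value $1/2$, in which player 2 can hold any finite-memory strategy of player 1 to the long-run payoff 0.
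\end{pro}

\noindent{\bf Proof:} Take the imitation device with $|\Xi|=1$ and $F(n)=(n_1-n_2)^2/4$, started at an opening stage. The type is uniform and the payoff is 1 for a wrong guess. By proposition \ref{pro1} the value is $1/2$.

Fix a finite-memory strategy. For type $A$, the memory states at the beginning of the rounds form a finite Markov chain. On each of its recurrent classes, the empirical law of the strings of signals produced by the rounds converges almost surely. The limit is the law of a round started from the invariant law of the class.

Suppose that this limit is the law of type $B$. Then $\beta$ is a fair bit given $w$, so by (\ref{eq1})
$$\PP(\alpha=1,\ \beta=0\mid w)=\gamma^{|w|}F(n(w))/2.$$
The words for which the left-hand side is positive are recognized by a finite nondeterministic automaton, built on the states of the device and of the memory. The right-hand side is positive exactly when $w$ contains different numbers of 1's and 2's. This language is not regular, a contradiction.

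So each recurrent class has a string whose frequency differs from its frequency under type $B$. Player 2 monitors these finitely many frequencies, and his guess is almost surely correct from some stage on. \hfill$\Box$

\section{References}

\noindent Aumann, R.J. and M. Maschler (1995): Repeated Games with Incomplete Information. With the collaboration of R. Stearns. MIT Press.\\

\noindent Bewley, T. and E. Kohlberg (1976): The asymptotic theory of stochastic games. Mathematics of Operations Research, 1, 197--208.\\

\noindent Bressaud, X. and A. Quas (2017): Dynamical analysis of a repeated game with incomplete information. Mathematics of Operations Research, 42, 1085--1105.\\

\noindent Chatterjee, K., D. Lurie, R. Saona and B. Ziliotto (2026): Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.\\

\noindent Chatterjee, K., R. Saona and B. Ziliotto (2022): Finite-memory strategies in POMDPs with long-run average objectives. Mathematics of Operations Research, 47, 100--119.\\

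\noindent Denardo, E.V. and B.L. Fox (1968): Multichain Markov renewal programs. SIAM Journal on Applied Mathematics, 16, 468--487.\\

\noindent Fijalkow, N., S. Kiefer and M. Shirmohammadi (2020): Trace refinement in labelled Markov decision processes. Logical Methods in Computer Science, 16(2).\\

\noindent Hochman, M. and T. Meyerovitch (2010): A characterization of the entropies of multidimensional shifts of finite type. Annals of Mathematics, 171, 2011--2038.\\

\noindent H\"orner, J., D. Rosenberg, E. Solan and N. Vieille (2010): On a Markov game with one-sided information. Operations Research, 58, 1107--1115.\\

\noindent Madani, O., S. Hanks and A. Condon (2003): On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence, 147, 5--34.\\

\noindent Matiyasevich, Y. (1993): Hilbert's Tenth Problem. MIT Press.\\

\noindent Neyman, A. (2008): Existence of optimal strategies in Markov games with incomplete information. International Journal of Game Theory, 37, 581--596.\\

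\noindent Renault, J. (2006): The value of Markov chain games with lack of information on one side. Mathematics of Operations Research, 31, 490--512.\\

\noindent Renault, J. (2012): The value of repeated games with an informed controller. Mathematics of Operations Research, 37, 154--179.\\

\noindent Renault, J. and X. Venel (2012): A distance for probability spaces, and long-term values in Markov Decision Processes and Repeated Games. arXiv:1202.6259. Revised version in Mathematics of Operations Research, 42 (2017), 349--376.\\

\noindent Rosenberg, D., E. Solan and N. Vieille (2004): Stochastic games with a single controller and incomplete information. SIAM Journal on Control and Optimization, 43, 86--110.\\

\noindent Salomaa, A. and M. Soittola (1978): Automata-Theoretic Aspects of Formal Power Series. Springer.\\

\noindent Turakainen, P. (1969): Generalized automata and stochastic languages. Proceedings of the American Mathematical Society, 21, 303--309.

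\end{document}
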